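# The limits selected by the weight exponent in Browder–Tikhonov regularization of systems of monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularization $A_0+\alpha^\mu\sum_{i=1}^N A_i+\alpha J$ of a consistent system of monotone equations contains an exponent $\mu\in(0,1)$. This exponent does not affect the limit when $A_1,\dots,A_N$ are inverse-strongly monotone. We determine how the limit can depend on $\mu$ without that hypothesis, in **E**-spaces with strictly convex dual. If the strong limits exist for all exponents and initial points, they form a nested family of mappings of firmly nonexpansive type with a common fixed point. Conversely, every such family on a separable space arises, on an affine subspace of a larger space, from a uniquely solvable system of two monotone equations, one of them linear. In particular, a fixed system in $\mathbb R^6$ can have a different limit for every $\mu$.

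*Key words and phrases.* Monotone mapping, Browder–Tikhonov regularization, hierarchical selection, firmly nonexpansive mapping.

## 1. Introduction

A system of ill-posed monotone equations $A_i(x)=f_i$ can be regularized by a single equation, in which the mappings are weighted by powers of the regularization parameter. Buong [8] did this for potential mappings; see also [9]. Inverse-strongly monotone mappings are treated in [14, 18], and inverse uniformly accretive mappings in [3]. Huong, Kim and Thuy [13] studied the equation

$$A_0(x)+\alpha^\mu\sum_{i=1}^N\big(A_i(x)-f_i^\delta\big)+\alpha J(x-x^+)=f_0^\delta,\qquad 0<\mu<1. \tag{1.1}$$

They take $A_0$ monotone and hemicontinuous and the other mappings inverse-strongly monotone, and prove convergence to the solution nearest to $x^+$. The exponent $\mu$ enters their rate, but their limit is the same for every $\mu$.

We ask what $\mu$ selects when all the mappings are merely monotone. One candidate is again the nearest solution of the system. Another comes from hierarchical selection [5] and is the target of penalty–Tikhonov methods [16, 17]. It is the nearest solution of the variational inequality for $\sum_{i\ge1}(A_i-f_i)$ over the solution set of $A_0(x)=f_0$. Neither candidate depends on $\mu$. The closest earlier result known to us is that of Cianciaruso, Colao, Muglia and Xu [11], who showed that a related two-parameter net need not converge as both parameters tend to zero. We know of no description of the limits that can occur.

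We give such a description. Suppose that the limit $R_\mu x^+$ exists for all $\mu$ and $x^+$. In a Hilbert space, the mappings $R_\mu$ are then firmly nonexpansive, have a common fixed point, and satisfy

$$R_\mu R_\nu=R_\nu\qquad(\nu<\mu).$$

Our main theorem says that, up to an enlargement of the space, there is no other restriction. Every such family on a separable space is produced by one system of two equations, simultaneously for all exponents and all initial points in that space. For instance, the exponent can select the projections onto any increasing family of closed convex sets with a common point. We prove the characterization for the separable Banach spaces in the class used in [13]. The existence of the limits has to be assumed (Example 6.3), and the enlargement cannot be avoided (Remark 4.5).

Section 2 collects standard facts, and Section 3 introduces the families $(R_\mu)$. The characterization is proved in Section 4. Section 5 treats finite-dimensional systems. Section 6 shows that the numbering of the equations in [13] is irrelevant in general exactly when $\mu<1/2$, and gives two examples.

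## 2. Preliminaries

All spaces are real. We write $\to$ and $\rightharpoonup$ for strong and weak convergence.

**Definition 2.1.** A Banach space $E$ is *admissible* if it is an **E**-space with strictly convex dual. That is, $E$ is reflexive, $E$ and $E^*$ are strictly convex, and $E$ has the Kadec–Klee property: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$.

We use the following facts about admissible spaces [1, 7]. The normalized duality mapping $J$ is single-valued, odd, bijective, strictly monotone and demicontinuous. The metric projection $p=P_Cx$ onto a nonempty closed convex set $C$ is the unique $p\in C$ with

$$\langle J(x-p),p-c\rangle\ge0\qquad\forall c\in C. \tag{2.1}$$

A monotone hemicontinuous mapping $A:E\to E^*$ is maximal monotone. In particular, $x_n\rightharpoonup x$ and $Ax_n\to f$ imply $Ax=f$.

The $\ell^2$-sum of two admissible spaces is admissible, and its duality mapping acts componentwise. By the theorems of Troyanski and Asplund, every reflexive space has an equivalent admissible norm [12].

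The next two lemmas are standard.

**Lemma 2.2.** *In an admissible space, $\limsup\langle Ja_n-Ja,a_n-a\rangle\le0$ implies $a_n\to a$.*

*Proof.* The pairing is the sum of the nonnegative numbers
$$(\|a_n\|-\|a\|)^2,\qquad \|a_n\|\|a\|-\langle Ja_n,a\rangle,\qquad \|a_n\|\|a\|-\langle Ja,a_n\rangle .$$
Hence $\|a_n\|\to\|a\|$ and $\langle Ja,a_n\rangle\to\|a\|^2$. By strict convexity, $a$ is the only weak cluster point. The Kadec–Klee property completes the proof. □

**Lemma 2.3.** *Let $Y$ be admissible, let $\Gamma\subset Y\times Y^*$ be monotone with $(0,0)\in\Gamma$, and let $\eta>0$. There is a monotone demicontinuous mapping $G:Y\to Y^*$ such that, for all $y\in Y$, we have $\|Gy\|\le\|y\|/\eta$ and*

$$\langle Gy-g,y-p\rangle\ge-\eta\|g\|^2\qquad\forall(p,g)\in\Gamma, \tag{2.2}$$

$$\langle Gy,y-p\rangle\ge-\|p\|^2/\eta\qquad\forall p\in Y. \tag{2.3}$$

*If $Y$ is a Hilbert space, then $G$ is $1/\eta$-Lipschitz continuous.*

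*Proof.* Extend $\Gamma$ to a maximal monotone set $M$, and let $G=(M^{-1}+\eta J^{-1})^{-1}$ be its Yosida approximation. It is everywhere defined, single-valued, monotone and demicontinuous, and it is $1/\eta$-Lipschitz in a Hilbert space [7, Chapter II].

For $a=Gy$ we have $(y-\eta J^{-1}a,a)\in M$. Therefore
$$\langle a-g,y-p\rangle\ge\eta\big(\|a\|^2-\|a\|\|g\|\big)\qquad\forall (p,g)\in\Gamma,$$
which gives (2.2). Taking $(p,g)=(0,0)$ gives $\langle a,y\rangle\ge\eta\|a\|^2$. This implies both the norm bound and (2.3). □

## 3. Problem and method

A *consistent monotone system* on an admissible space $E$ is a system

$$A_i(x)=f_i,\qquad i=0,1,\dots,N,$$

with monotone hemicontinuous mappings $A_i:E\to E^*$ and a nonempty solution set $S$. The data satisfy $\|f_i^\delta-f_i\|\le\delta$, where $\delta\ge0$. Equation (1.1) then has a unique solution $x_\alpha^\delta$ [1]. By convergence of the regularized solutions we always mean strong convergence whenever

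$$\alpha\to0,\qquad \delta/\alpha\to0. \tag{3.1}$$

It is convenient to use $\varepsilon=\alpha^\mu$ as the basic parameter, and to put

$$T_\varepsilon x=A_0(x)-f_0+\varepsilon\sum_{i=1}^N\big(A_i(x)-f_i\big).$$

For $\alpha\le1$, equation (1.1) gives

$$\big\|\varepsilon^{-1/\mu}T_\varepsilon x_\alpha^\delta-J(x^+-x_\alpha^\delta)\big\|\le (N+1)\delta/\alpha. \tag{3.2}$$

Let $z\in S$, $\rho=\|x_\alpha^\delta-x^+\|$ and $r=\|z-x^+\|$. Since $\langle T_\varepsilon x_\alpha^\delta,x_\alpha^\delta-z\rangle\ge0$, we obtain $\rho^2\le\rho r+(N+1)(\delta/\alpha)(\rho+r)$. Thus, under (3.1),

$$\limsup\|x_\alpha^\delta-x^+\|\le\operatorname{dist}(x^+,S). \tag{3.3}$$

**Definition 3.1.** A family of mappings $R_\mu:X\to X$, $0<\mu<1$, on an admissible space $X$ is a *chain* if:

- (C1) $\langle J(x-R_\mu x)-J(x'-R_\mu x'),R_\mu x-R_\mu x'\rangle\ge0$ for all $x,x'$ and $\mu$;
- (C2) $R_\mu R_\nu=R_\nu$ whenever $\nu<\mu$;
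- (C3) the mappings $R_\mu$ have a common fixed point.

Mappings satisfying (C1) are said to be of type (P) [4]. In a Hilbert space they are the firmly nonexpansive mappings.

By (2.1), the projections onto any increasing family of closed convex sets with a common point form a chain. There are other chains. For example, let $R_{\mu_0}$ be any mapping of type (P) with a fixed point $c$, and put $R_\mu\equiv c$ for $\mu<\mu_0$ and $R_\mu=I$ for $\mu>\mu_0$.

**Definition 3.2.** A consistent monotone system on $E$ *generates* a family $R_\mu:X\to X$ if there is an affine isometric embedding $\iota:X\to E$ with the following property. For every $x\in X$ and every $\mu\in(0,1)$, the solutions of (1.1) with $x^+=\iota x$ converge to $\iota R_\mu x$.

The case $X=E$, $\iota=I$ is included.

**Lemma 3.3.** *Let $(R_\mu)$ satisfy* (C1) *and* (C2)*. Then the fixed point sets $C_\mu$ of $R_\mu$ are closed, convex and increasing in $\mu$. If also* (C3) *holds and $X$ is separable, then all but countably many $\mu$ are* regular*, in the sense that*

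$$R_\mu=P_{C_\mu}\qquad\text{and}\qquad \lim_{\nu\to\mu}R_\nu x=R_\mu x\quad\forall x\in X.$$

*Proof.* By (C1), each $c\in C_\mu$ satisfies

$$\langle J(x-R_\mu x),R_\mu x-c\rangle\ge0\qquad\forall x\in X. \tag{3.4}$$

Conversely, (3.4) with $x=c$ gives $R_\mu c=c$. Hence $C_\mu$ is closed and convex. By (C2), $C_\nu\subset R_\nu X\subset C_\mu$ for $\nu<\mu$.

Put $d_\nu(x)=\operatorname{dist}(x,C_\nu)$. Inequality (3.4) gives $\|x-R_\nu x\|\le d_\nu(x)$. The function $d_\nu(x)$ is monotone in $\nu$ and $1$-Lipschitz in $x$. By separability, for all $\mu$ outside a countable set, $\nu\mapsto d_\nu(x)$ is continuous at $\mu$ for every $x$.

Fix such a $\mu$. Then $\bigcap_{\nu>\mu}C_\nu=C_\mu$. Let $\nu_n\to\mu$, where a constant sequence is allowed. Every weak cluster point of $R_{\nu_n}x$ lies in this intersection, and $\limsup\|x-R_{\nu_n}x\|\le d_\mu(x)$. Uniqueness of the nearest point and the Kadec–Klee property give $R_{\nu_n}x\to P_{C_\mu}x$. □

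## 4. Characterization of the limits

In this section we prove that a family on a separable admissible space is generated by a consistent monotone system if and only if it is a chain.

**Theorem 4.1.** *Let $X$ be admissible. Every family $R_\mu:X\to X$ generated by a consistent monotone system is a chain.*

*Proof.* Let $\nu\le\mu$. For exact data and a common value of $\varepsilon$, let $w$ and $w'$ be the regularized solutions belonging to $(\mu,\iota x)$ and $(\nu,\iota x')$. Monotonicity of $T_\varepsilon$ gives

$$\big\langle J(\iota x-w)-\varepsilon^{1/\nu-1/\mu}J(\iota x'-w'),\,w-w'\big\rangle\ge0. \tag{4.1}$$

We may let $\varepsilon\to0$, because $J$ is demicontinuous. The linear part $\iota_0$ of $\iota$ satisfies $\iota_0^*J\iota_0=J$, so the resulting inequality can be read in $X$.

For $\nu=\mu$ we obtain (C1). For $\nu<\mu$ we obtain
$$\langle J(x-R_\mu x),R_\mu x-R_\nu x'\rangle\ge0,$$
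and the choice $x=R_\nu x'$ gives (C2).

By (3.3), the family $(R_\nu x)_\nu$ is bounded. For $\nu<\mu$ it lies in the closed convex set $C_\mu$. Any weak cluster point as $\nu\to0$ is therefore a common fixed point. □

For the converse we need a convergence criterion involving only countably many exponents. Call $(p,p^*)\in E\times E^*$ a *$\nu$-pair* if there are $p_\varepsilon\to p$, $p^*_\varepsilon\to p^*$ and $r_\varepsilon\to0$ as $\varepsilon\to0$ such that

$$\langle\varepsilon^{-1/\nu}T_\varepsilon w-p^*_\varepsilon,\;w-p_\varepsilon\rangle\ge-r_\varepsilon\qquad\forall w\in E. \tag{4.2}$$

Inequality (4.2) is the one that defines the enlargement of a monotone operator in [10].

**Lemma 4.2.** *Let $(R_\mu)$ be a chain on $X$, and let $D\subset(0,1)$ be a dense set containing all exponents that are not regular. Let a consistent monotone system on $E$ and an affine isometric embedding $\iota:X\to E$ be given. Suppose that*
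$$\big(\iota R_\nu x,\;J(\iota x-\iota R_\nu x)\big)$$
*is a $\nu$-pair for all $\nu\in D$ and $x\in X$. Then the system generates the chain.*

*Proof.* Fix $x$ and $\mu$. Put $x^+=\iota x$, $p_\nu=\iota R_\nu x$ and $p_\nu^*=J(x^+-p_\nu)$. Let $w_n$ be regularized solutions for the exponent $\mu$, with parameters satisfying (3.1), and put $g_n=J(x^+-w_n)$. By (3.3) and a subsequence argument, we may assume that $w_n\rightharpoonup w$. By Lemma 2.2, it suffices to prove that

$$\liminf\langle g_n-p_\mu^*,w_n-p_\mu\rangle\ge0. \tag{4.3}$$

For $\nu\in D$, insert $w_n$ into (4.2). By (3.2),
$$\varepsilon_n^{-1/\nu}T_{\varepsilon_n}w_n=\varepsilon_n^{1/\mu-1/\nu}\big(g_n+o(1)\big).$$
If $\mu\in D$, the choice $\nu=\mu$ gives (4.3).

Otherwise $\mu$ is regular. The factor $\varepsilon_n^{1/\mu-1/\nu}$ tends to $\infty$ if $\nu<\mu$ and to $0$ if $\nu>\mu$. So, for $\nu\in D$,
$$\liminf\langle g_n,w_n-p_\nu\rangle\ge0\quad(\nu<\mu),\qquad \langle p_\nu^*,w-p_\nu\rangle\le0\quad(\nu>\mu).$$
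As $\nu\to\mu$, we have $p_\nu\to p_\mu$ and $p_\nu^*\rightharpoonup p_\mu^*$. Since $(g_n)$ is bounded, both inequalities remain true for $\nu=\mu$. Together they give (4.3). □

We now come to the main result. A linear mapping $B:E\to E^*$ is *skew* if $\langle Bw,w\rangle=0$ for all $w$.

**Theorem 4.3.** *Every chain on a separable admissible space $X$ is generated by a consistent monotone system*
$$A_0(w)=0,\qquad A_1(w)=0$$
*on a separable admissible space $E$. The system can be chosen so that it has exactly one solution and $A_1$ is bounded, linear and skew. If $X$ is a Hilbert space, one can also take $E$ to be a Hilbert space and $A_0$ Lipschitz continuous.*

*Proof.* We attach a monotone cone $\Gamma_\mu$ to each $R_\mu$. For countably many exponents $\mu_j$, auxiliary variables then make $\Gamma_{\mu_j}$ act with weight $\varepsilon^{1/\mu_j}$. The cones use the homogenization of Andersen and Ye [2]. The weights come from a discretized integral representation of a fractional power, as in [6].

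*Step 1: the cones.* After a translation, $0$ is a common fixed point of the chain. Let $Y=X\oplus_2\mathbb R$, write $\hat x=(x,1)$, and let $e\in Y^*$ be the last coordinate functional. For $x\in X$ and $\mu\in(0,1)$ put

$$p=R_\mu x,\qquad v=J(x-p),\qquad c=\langle v,p\rangle,\qquad \tilde v=(v,-c)\in Y^*. \tag{4.4}$$

Then $c\ge0$ by (3.4), and

$$\langle\tilde v,\hat p\rangle=0,\qquad \tilde v+ce=J(\hat x-\hat p). \tag{4.5}$$

Let $\Gamma_\mu=\{(t\hat p,t\tilde v):t\ge0,\ x\in X\}$. This set is monotone, because by (C1)
$$\langle t\tilde v-t'\tilde v',t\hat p-t'\hat p'\rangle=tt'\langle v-v',p-p'\rangle\ge0 .$$

We also use the monotone Lipschitz mapping $Wu=(\langle e,u\rangle-1)_+\,e$. Writing $s=\langle e,u\rangle-1$, we have

$$\langle Wu-be,u-\hat p\rangle=(s_+-b)s\ge-b^2\qquad(u\in Y,\ b\ge0). \tag{4.6}$$

*Step 2: the weights.* By Lemma 3.3, there is a dense set $D=\{\mu_1,\mu_2,\dots\}$ of distinct exponents containing all those that are not regular. Put $k_j=1/\mu_j>1$, fix integers $m_j\ge k_j$, and define

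$$h_j(r)=r^{-k_j-1}\Big(\frac r{1+r}\Big)^{2m_j},\qquad \kappa_j=\Big(\int_0^\infty h_j(r)\,dr\Big)^{-1},\qquad \sigma_{j,n}=\kappa_jn^{-k_j}.$$

Choose $n_j\ge3$ so large that

$$m_j\sum_{n\ge n_j}\sigma_{j,n}\le2^{-j} \tag{4.7}$$

and $\sum_{n\ge n_j}\sigma_{j,n}n^{k_i-1}\log n\le2^{-j}$ for every $i<j$ with $k_i<k_j$. The latter series converges whenever $k_i<k_j$, so the choice is possible, and

$$\sum_{j:\,k_j>k_i}\ \sum_{n\ge n_j}\sigma_{j,n}n^{k_i-1}\log n<\infty\qquad\text{for every } i. \tag{4.8}$$

*Step 3: the system.* Let $Z$ consist of the families $y=(y_{j,n,l})$ in $Y$, indexed by $j\ge1$, $n\ge n_j$ and $1\le l\le m_j$, such that
$$\|y\|^2=\sum_{j,n,l}\sigma_{j,n}\|y_{j,n,l}\|^2<\infty.$$
This space is separable and reflexive. Its dual is the corresponding space of families in $Y^*$, with the pairing weighted by $\sigma_{j,n}$.

Give $Z\times Z^*$ an equivalent admissible norm, keeping the natural one in the Hilbert case. Put
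$$E=Y\oplus_2(Z\times Z^*),\qquad \iota x=(\hat x,0,0).$$

Define linear mappings $Q:Z\to Z$ and $L:Y\times Z\to Z$ by
$$(Qy)_{j,n,l}=\tfrac1n\,y_{j,n,l},\qquad L(u,y)_{j,n,l}=y_{j,n,l}-y_{j,n,l-1},\qquad y_{j,n,0}:=u.$$
Both are bounded, the second by (4.7). For $w=(u,y,\lambda)$ and $w'=(u',y',\lambda')$ in $E$, define bounded skew mappings $B,A_1:E\to E^*$ by
$$\langle Bw,w'\rangle=\langle\lambda',Qy\rangle-\langle\lambda,Qy'\rangle,$$
$$\langle A_1w,w'\rangle=\langle\lambda',L(u,y)\rangle-\langle\lambda,L(u',y')\rangle.$$

Let $G_{j,n}$ be given by Lemma 2.3 with $\Gamma=\Gamma_{\mu_j}$ and $\eta=1/\log n$. Define $G:Z\to Z^*$ by
$$(Gy)_{j,n,m_j}=\tfrac1n\,G_{j,n}(y_{j,n,m_j}),\qquad (Gy)_{j,n,l}=0\quad(l<m_j).$$
Since $\log n\le n$, each component of $Gy$ is bounded in norm by the corresponding component of $y$. Thus $G$ is well defined and monotone. It is hemicontinuous by dominated convergence, and $1$-Lipschitz in the Hilbert case. Set
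$$A_0(w)=Bw+(Wu,Gy,0).$$

The point $w=0$ solves the system. Conversely, $A_0(w)=0$ gives $Qy=0$, hence $y=0$, and then $\lambda=0$. The equation $A_1w=0$ now gives $L(u,0)=0$, so $u=0$.

*Step 4: a test point.* Fix $i$ and $x\in X$, and use (4.4) with $\mu=\mu_i$. Write $k=k_i$, $m=m_i$ and $\alpha=\varepsilon^k$. The numbers $q_n=n\varepsilon/(1+n\varepsilon)$ satisfy

$$(\tfrac1n+\varepsilon)q_n=\varepsilon,\qquad(\tfrac1n+\varepsilon)(1-q_n)=\tfrac1n,\qquad \varepsilon(1-q_n)=\tfrac1n q_n. \tag{4.9}$$

Define $\bar w=(\hat p,\bar y,\bar\lambda)$ by
$$\bar y_{j,n,l}=q_n^{\,l}\,\hat p,\qquad \bar\lambda_{i,n,l}=(1-q_n)q_n^{2m-l}\,\tilde v,\qquad \bar\lambda_{j,n,l}=0\quad(j\ne i).$$
By (4.7) and dominated convergence, $\bar w\to\iota p$ as $\varepsilon\to0$.

With the convention $\lambda_{j,n,m_j+1}=0$, the three components of $(B+\varepsilon A_1)w$ are
$$\varepsilon\sum_{j,n}\sigma_{j,n}\lambda_{j,n,1},\qquad \varepsilon\lambda_{j,n,l+1}-(\tfrac1n+\varepsilon)\lambda_{j,n,l},\qquad (\tfrac1n+\varepsilon)y_{j,n,l}-\varepsilon y_{j,n,l-1}.$$
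Hence (4.9) gives
$$(B+\varepsilon A_1)\bar w=(\theta\tilde v,-g,0),\qquad \theta=\sum_{n\ge n_i}\frac{\sigma_{i,n}}n\,q_n^{2m},$$
where $g_{i,n,m}=\frac1nq_n^m\tilde v$ and all other components of $g$ vanish. Since $B+\varepsilon A_1$ is skew, every $w\in E$ satisfies

$$\big\langle T_\varepsilon w-(\theta\tilde v+\alpha ce,0,0),\,w-\bar w\big\rangle=\langle Wu-\alpha ce,u-\hat p\rangle+\langle Gy-g,y-\bar y\rangle. \tag{4.10}$$

The first term on the right is at least $-\alpha^2c^2$, by (4.6). We split the second term according to the index $j$.

- If $\mu_j>\mu_i$, then $R_{\mu_j}p=p$ by (C2). So $(q_n^{m_j}\hat p,0)\in\Gamma_{\mu_j}$, and the contribution is nonnegative by (2.2).
- If $j=i$, then $(q_n^m\hat p,q_n^m\tilde v)\in\Gamma_{\mu_i}$. By (2.2), the contribution is at least $-\|\tilde v\|^2\theta_1$, where
$$\theta_1=\sum_{n\ge n_i}\frac{\sigma_{i,n}}{n\log n}\,q_n^{2m}.$$
- By (2.3), the indices with $\mu_j<\mu_i$ together contribute at least $-\|\hat p\|^2\theta_2$, where
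$$\theta_2=\sum_{j:\,k_j>k}\ \sum_{n\ge n_j}\frac{\sigma_{j,n}\log n}{n}\,q_n^{2m_j}.$$

*Step 5: asymptotics.* Since $2m>k+1$, the function $h_i$ extends continuously to $[0,\infty)$. Also $h_i(r)\le r^{-k-1}$. Its Riemann sums therefore converge to its integral, and
$$\theta/\alpha=\kappa_i\,\varepsilon\sum_{n\ge n_i}h_i(n\varepsilon)\longrightarrow1.$$

Each term of $\theta_1$ is $O(\varepsilon^{2m})=o(\alpha)$, and the terms with $n\ge n'$ sum to at most $\theta/\log n'$. Thus $\theta_1/\alpha\to0$.

If $k_j>k$, then $2m_j>k$. As $q_n\le\min\{1,n\varepsilon\}$, the ratio $q_n^{2m_j}/\alpha$ is at most $n^k$, and it tends to $0$ for fixed $j$ and $n$. By (4.8) and dominated convergence, $\theta_2/\alpha\to0$.

Dividing (4.10) by $\alpha$, we obtain (4.2) with $\nu=\mu_i$, $p_\varepsilon=\bar w$ and
$$p_\varepsilon^*=\big((\theta/\alpha)\tilde v+ce,0,0\big).$$
By (4.5), $p^*_\varepsilon\to J(\iota x-\iota p)$. Lemma 4.2 completes the proof. □

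For a single initial point, the characterization takes the following form.

**Corollary 4.4.** *Let $X$ be separable and admissible, and let $x$ and $u_\mu$, $0<\mu<1$, be points of $X$. The following are equivalent.*

1. *For some consistent monotone system and some affine isometric embedding $\iota$ of $X$, the regularized solutions with $x^+=\iota x$ converge to $\iota u_\mu$ for every $\mu$.*
2. *The family $(u_\mu)$ is bounded, and $\langle J(x-u_\mu),u_\mu-u_\nu\rangle\ge0$ whenever $\nu<\mu$.*

*Proof.* Statement 1 implies statement 2 by (3.3) and (4.1) with $x'=x$. Conversely, let $C_\mu$ be the closed convex hull of $\{u_\nu:\nu\le\mu\}$. These sets are nested and weakly compact, so they have a common point. By (2.1), $P_{C_\mu}x=u_\mu$. Apply Theorem 4.3 to the chain $(P_{C_\mu})$. □

*Remark 4.5.* One cannot require $E=X$ in Theorem 4.3. If $E=\mathbb R$ and $z\in S$, then each $A_i(w)-f_i$ is zero or has the sign of $w-z$. By (3.2), all these residuals tend to zero along the regularized solutions. The limit is then $P_Sx^+$ for every $\mu$.

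## 5. Finite-dimensional systems

Chains of projections in Euclidean space can be generated without passing to infinite dimensions.

**Theorem 5.1.** *Let $(C_\mu)_{0<\mu<1}$ be an increasing family of closed convex subsets of Euclidean $\mathbb R^d$ with a common point. Then $(P_{C_\mu})$ is generated by a uniquely solvable monotone system $A_0(w)=0$, $A_1(w)=0$ in Euclidean $\mathbb R^{3d+3}$, with $A_0$ continuous and $A_1$ a skew matrix.*

*Proof.* Take $0$ as the common point. Keep $Y$, $W$, $D$ and $k_j$ from the proof of Theorem 4.3. Let $K_j\subset Y$ be the closed convex cone generated by $C_{\mu_j}\times\{1\}$.

Let $\psi_j$ be a bounded, continuous, nondecreasing function on $[0,\infty)$ that equals $r^{k_j-1}\log(1/r)$ for small $r>0$. Put $\phi_j(r)=b_j\int_0^r\psi_j$, with $b_j>0$. Then $\phi_j(r)/r^{k_j}\to\infty$ as $r\to0$. For $1<k<k_j$, the ratio $\phi_j(r)/r^k$ is bounded on $(0,\infty)$ and tends to $0$ as $r\to0$. Choose $b_j$ so small that

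$$\phi_j'\le2^{-j},\qquad \phi_j(r)\le2^{-j}r^{k_i}\quad(r\ge0,\ i<j,\ k_i<k_j). \tag{5.1}$$

Then $\Phi(y)=\sum_j\phi_j(\operatorname{dist}(y,K_j))$ is convex and continuously differentiable, with $\nabla\Phi(0)=0$. On $E=Y^3$ define
$$A_0(u,y,\lambda)=(Wu,\ \nabla\Phi(y)-\lambda,\ y),\qquad A_1(u,y,\lambda)=(\lambda,0,-u),$$
and put $\iota x=(\hat x,0,0)$. Both mappings are monotone, and their only common zero is $0$.

Fix $i$ and $x$, and use (4.4) with $\mu=\mu_i$. Put $k=k_i$, $\alpha=\varepsilon^k$ and
$$\bar w=(\hat p,\ \varepsilon\hat p,\ \varepsilon^{k-1}\tilde v).$$
Then $\bar w\to\iota p$. As in (4.10),
$$\langle T_\varepsilon w-\alpha(\tilde v+ce,0,0),w-\bar w\rangle=\langle Wu-\alpha ce,u-\hat p\rangle+\langle\nabla\Phi(y)-\varepsilon^{k-1}\tilde v,\,y-\varepsilon\hat p\rangle.$$

By (2.1), $\tilde v$ is nonpositive on $K_i$. Hence $\langle\tilde v,y\rangle\le\|\tilde v\|r$, where $r=\operatorname{dist}(y,K_i)$. By (4.5), (4.6) and the convexity of $\Phi$, the right-hand side above is at least

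$$-\alpha^2c^2-\Phi(\varepsilon\hat p)+\big[\phi_i(r)-\varepsilon^{k-1}\|\tilde v\|r\big]. \tag{5.2}$$

Since $\hat p\in K_j$ whenever $k_j\le k$, (5.1) and dominated convergence give
$$\Phi(\varepsilon\hat p)\le\sum_{j:\,k_j>k}\phi_j(\varepsilon\|\hat p\|)=o(\alpha).$$

Let $\tau>0$. For small $\varepsilon$ we have $\phi_i(\tau\varepsilon)/(\tau\varepsilon)\ge\varepsilon^{k-1}\|\tilde v\|$. By convexity, the bracket in (5.2) is then nonnegative for $r\ge\tau\varepsilon$. For $r\le\tau\varepsilon$ it is at least $-\tau\alpha\|\tilde v\|$. So (5.2) is bounded below by $-o(\alpha)$, uniformly in $w$, and Lemma 4.2 applies. □

Take $d=1$, $C_\mu=[0,\mu]$ and $x=1$. We obtain a system in $\mathbb R^6$ whose only solution is $0$, and for which the initial point $x^+=(1,1,0,0,0,0)$ gives

$$x_\alpha^\delta\longrightarrow(\mu,1,0,0,0,0)\qquad\text{for every }\mu\in(0,1).$$

Thus the method returns its own exponent. In finite dimensions this requires nonlinearity, as the next proposition shows. Its proof uses the integer time scales familiar from singularly perturbed linear systems [15].

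**Proposition 5.2.** *For a consistent monotone system of linear equations in Euclidean $\mathbb R^d$, the regularized solutions converge for all $\mu$ and $x^+$. The limit is constant in $\mu$ on each component of $(0,1)\setminus\{1/2,1/3,\dots,1/d\}$.*

*Proof.* Translate so that $0\in S$, and put $T=T_\varepsilon$ and $U=\alpha(T+\alpha I)^{-1}$. Then $x_\alpha^\delta=Ux^++O(\delta/\alpha)$. The matrices $U$, $I-U$ and their transposes are firmly nonexpansive. The entries of $U$ are thus bounded quotients of finite linear combinations of real powers of $\varepsilon$, so they converge.

Let $s_1\ge\dots\ge s_d$ be the singular values of $T$. The product $(s_1\cdots s_l)^2$ is comparable to the sum of the squares of the $l\times l$ minors. These minors are polynomials in $\varepsilon$ of degree at most $l$. Hence, for small $\varepsilon$, each $s_l$ either vanishes or is comparable to $\varepsilon^a$ for some integer $0\le a\le d$.

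Let $m=\min\{d,\lfloor1/\mu\rfloor\}$, which is constant on the given component. Let $\Pi$ be the orthogonal projection onto the span of the right singular vectors with $s_l=O(\varepsilon^{m+1})$. Then
$$\|T\Pi\|=o(\alpha),\qquad \alpha=o(\varepsilon^m),\qquad \|Tx\|\ge C\varepsilon^m\|(I-\Pi)x\|$$
for some $C>0$.

From $TU=\alpha(I-U)$ we get $(I-\Pi)U\to0$. Also $(I-U)\Pi=\alpha^{-1}UT\Pi\to0$, and therefore
$$\|(I-U^{\top})\Pi x\|^2\le\langle(I-U)\Pi x,\Pi x\rangle\to0.$$
So $U-\Pi=(I-\Pi)U-\Pi(I-U)\to0$. Since $\Pi$ depends only on $\varepsilon$ and $m$, the result follows. □

## 6. The order of the equations and two examples

In [13], the one mapping that need not be inverse-strongly monotone is placed first. For $\mu<1/2$ it may be placed anywhere.

**Theorem 6.1.** *Consider a consistent monotone system on an admissible space. Suppose that $A_0$ and all but at most one of $A_1,\dots,A_N$ are inverse-strongly monotone. If $0<\mu<1/2$, then $x_\alpha^\delta\to P_Sx^+$ under* (3.1).

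*Proof.* Let $w=x_\alpha^\delta$ and $z\in S$. By (3.2) and (3.3), $T_\varepsilon w=O(\alpha)$. Thus
$$\langle A_0(w)-f_0,w-z\rangle+\varepsilon\sum_{i=1}^N\langle A_i(w)-f_i,w-z\rangle=O(\alpha),$$
and every term on the left is nonnegative.

It follows that $\|A_0(w)-f_0\|=O(\alpha^{1/2})=o(\varepsilon)$, and that $A_i(w)\to f_i$ for each inverse-strongly monotone $A_i$. Dividing $T_\varepsilon w=O(\alpha)$ by $\varepsilon$ gives $\sum_{i\ge1}(A_i(w)-f_i)\to0$. So the remaining residual also tends to zero.

All weak cluster points therefore lie in $S$. The conclusion follows from (3.3) and the Kadec–Klee property. □

Both examples below use exact data in $\mathbb R^2$, with
$$A_0(a,b)=(0,\psi(b)),\qquad A_1(a,b)=(b,-a),\qquad f_0=f_1=0,\qquad x^+=(1,0).$$
Here $\psi$ is continuous, odd and increasing, so $S=\{0\}$. With $t=\alpha^{1-\mu}$, equation (1.1) becomes

$$b=t(1-a),\qquad \psi(b)+\alpha b=\varepsilon a. \tag{6.1}$$

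Comparing signs shows that $0<a<1$ and $0<b<t$.

**Example 6.2.** For $\psi(b)=b$, the mapping $A_0$ is inverse-strongly monotone, and
$$a=\Big(1+\frac{\alpha^{2\mu-1}}{1+\alpha}\Big)^{-1}.$$
The limit is $(0,0)$ for $\mu<1/2$, $(1/2,0)$ for $\mu=1/2$, and $(1,0)$ for $\mu>1/2$. Thus Theorem 6.1 fails for every $\mu\ge1/2$. If the two equations are exchanged, [13, Theorem 4.1] gives convergence to $(0,0)$ for all $\mu$.

**Example 6.3.** Choose $1>s_1>t_1>s_2>t_2>\cdots\to0$ so rapidly decreasing that the values
$$\psi(s_n)=\frac1{\log(1/s_n)},\qquad \psi(t_n)=e^{-1/t_n}$$
decrease in the same order. Interpolate linearly, and extend $\psi$ to an odd increasing continuous function. Fix any $\mu$, so that $\varepsilon=t^{\mu/(1-\mu)}$.

Along $t=t_n$, (6.1) gives $a\le\psi(t_n)/\varepsilon+t_n^2\to0$. Along $t=\sqrt{s_n}$, we have $\psi(b)<\varepsilon<\psi(s_n)$ for large $n$. Hence $b<s_n$ and $1-a<\sqrt{s_n}\to0$. The regularized solutions therefore converge for no value of $\mu$.

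## References

[1] Y. Alber and I. Ryazantseva, *Nonlinear Ill-Posed Problems of Monotone Type*, Springer, Dordrecht, 2006.

[2] E. D. Andersen and Y. Ye, *On a homogeneous algorithm for the monotone complementarity problem*, Math. Program. **84** (1999), 375–399.

[3] P. K. Anh, N. Buong, and D. V. Hieu, *Parallel methods for regularizing systems of equations involving accretive operators*, Appl. Anal. **93** (2014), 2136–2157.

[4] K. Aoyama, F. Kohsaka, and W. Takahashi, *Three generalizations of firmly nonexpansive mappings: their relations and continuity properties*, J. Nonlinear Convex Anal. **10** (2009), 131–147.

[5] H. Attouch, *Viscosity solutions of minimization problems*, SIAM J. Optim. **6** (1996), 769–806.

[6] A. V. Balakrishnan, *Fractional powers of closed operators and the semigroups generated by them*, Pacific J. Math. **10** (1960), 419–437.

[7] V. Barbu, *Nonlinear Semigroups and Differential Equations in Banach Spaces*, Editura Academiei, Bucharest, 1976.

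[8] N. Buong, *Regularization for unconstrained vector optimization of convex functionals in Banach spaces*, Comput. Math. Math. Phys. **46** (2006), 354–360.

[9] N. Buong, T. T. Huong, and N. T. T. Thuy, *A quasi-residual principle in regularization for a common solution of a system of nonlinear monotone ill-posed equations*, Izv. Vyssh. Uchebn. Zaved. Mat. (2016), no. 3, 55–64.

[10] R. S. Burachik, A. N. Iusem, and B. F. Svaiter, *Enlargement of monotone operators with applications to variational inequalities*, Set-Valued Anal. **5** (1997), 159–180.

[11] F. Cianciaruso, V. Colao, L. Muglia, and H.-K. Xu, *On an implicit hierarchical fixed point approach to variational inequalities*, Bull. Aust. Math. Soc. **80** (2009), 117–124.

[12] R. Deville, G. Godefroy, and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[13] T. T. Huong, J. K. Kim, and N. T. T. Thuy, *Regularization for the problem of finding a solution of a system of nonlinear monotone ill-posed equations in Banach spaces*, J. Korean Math. Soc. **55** (2018), 849–875.

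[14] J. K. Kim and N. Buong, *Regularization inertial proximal point algorithm for monotone hemicontinuous mapping and inverse strongly monotone mappings in Hilbert spaces*, J. Inequal. Appl. **2010**, Art. ID 451916.

[15] X.-C. Lou, A. S. Willsky, and G. C. Verghese, *An algebraic approach to time scale analysis of singularly perturbed linear systems*, Internat. J. Control **48** (1988).

[16] S. Qu and M. Staudigl, *Tikhonov regularized exterior penalty dynamics for constrained variational inequalities*, arXiv:2403.13460.

[17] S. Qu, M. Staudigl, and J. Peypouquet, *Asymptotic behavior of penalty dynamics for constrained variational inequalities*, arXiv:2503.03902.

[18] N. T. T. Thuy, *Regularization for a system of inverse-strongly monotone operator equations*, Nonlinear Funct. Anal. Appl. **17** (2012), 71–87.
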